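# How far can rational closure be extended?

Claude

*Autonomous unpublished manuscript*

## Abstract

Lehmann and Magidor constructed the rational closure of every *admissible* conditional knowledge base, and proved that rational closure is cumulative. This paper shows that admissibility marks the limit of their approach. Consider a cumulative operation that assigns a rational extension to every knowledge base, finite or infinite. Suppose either that it contains the rational closure whenever the latter exists, or that it is invariant under Boolean automorphisms of the language. We prove that all its values have well-ordered levels. It follows that, on *every* inadmissible knowledge base, the operation declares impossible some formula that the base leaves possible. This happens even if the base is already a rational relation. Among the operations of the first kind there is a least one, which we identify. The proof rests on a knowledge base, given by three schemata, that has no minimal rational extension. Throughout, the language is propositional, with a countable infinity of variables.

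## 1 Introduction

### 1.1 Background

A conditional knowledge base is a set of assertions $\alpha \mathrel{|\!\sim} \beta$, read "if $\alpha$, then normally $\beta$". In [9], Lehmann and Magidor put forward two theses about what such a set $K$ entails. The first is that the entailed assertions form a rational relation. The second is that this relation contains the *rational closure* $\overline K$, the least rational extension of $K$ in a certain preference ordering. They also propose to judge an answer by the global behavior of the mapping from $K$ to its consequences. They show that rational closure is cumulative, is invariant under renaming of the variables, and makes no formula inconsistent unless $K$ already does.

Both theses concern arbitrary knowledge bases, but rational closure is a partial operation. Its existence is proved in [9] for *admissible* bases, those in which every consistent formula has an ordinal rank, and one infinite base without a closure is exhibited.

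There would seem to be room for improvement. Admissibility is not necessary for the closure to exist, since a rational relation is its own closure even if its levels descend forever. Where there is no least extension, one might choose a minimal one. One might also use the freedom granted by the second thesis and draw more conclusions than rational closure does.

We show that none of these ideas gains a single knowledge base for an operation that is to be total and cumulative. Our main result, Theorem 2, is the following.

> Over a countably infinite propositional language, let $\mathcal C$ be a cumulative operation that assigns a rational extension to every knowledge base. If $\mathcal C(K)$ contains $\overline K$ whenever $\overline K$ exists, or if $\mathcal C$ commutes with all Boolean automorphisms, then the levels of every $\mathcal C(K)$ are well-ordered.

Such an operation can preserve the consistent formulas of $K$ only if $K$ is admissible. There is one that does so for all admissible $K$, so the bound is exact.

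### 1.2 Plan of this paper

Section 2 recalls what is needed from [9] and studies the total operation obtained by comparing ranks. Section 3 constructs a knowledge base with no minimal rational extension, and derives a first impossibility result that needs only one half of cumulativity. Section 4 finds a copy of this base inside every rational relation that is not well-ordered, and proves the main theorem. Section 5 shows what happens when the hypotheses are weakened and compares the results with earlier work.

## 2 Rational relations and entailment operations

### 2.1 Introduction

This section fixes notation and describes the operation that will turn out to be optimal. Results of [9] are cited by their numbers in the arXiv version.

Logically equivalent formulas are identified, so the language is the countable atomless Boolean algebra. A *world* is a truth assignment. It *violates* $\gamma \mathrel{|\!\sim} \delta$ if it satisfies $\gamma\wedge\neg\delta$. The closure of $K$ under the preferential rules of [7] is denoted by $K^p$. A preferential relation is *rational* if it satisfies Rational Monotonicity. A formula $\alpha$ is *inconsistent* for a relation if the relation contains $\alpha \mathrel{|\!\sim} \mathbf{false}$.

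### 2.2 Gradings

It is convenient to describe rational relations by orderings of formulas, as in [4].

**Definition 1.** A *grading* is a function $g$ from formulas to a linear order with a greatest element $\infty$, such that
$$g(\mathbf{false})=\infty,\qquad g(\alpha\vee\beta)=\min(g(\alpha),g(\beta)).$$
Its values other than $\infty$ are its *levels*. Write $u\lhd v$ if $u<v$ or $v=\infty$. The relation *defined by* $g$ contains $\alpha \mathrel{|\!\sim} \beta$ iff $g(\alpha)\lhd g(\alpha\wedge\neg\beta)$.

The relations defined by gradings are exactly the rational ones. A rational relation has a ranked model [9, Theorem 5], and one takes for $g(\alpha)$ the least rank of a state satisfying $\alpha$. The converse is a direct verification of the rules.

We write $[\alpha<\beta]$ for the assertion $\alpha\vee\beta \mathrel{|\!\sim} \neg\beta$. It belongs to the relation defined by $g$ iff $g(\alpha)\lhd g(\beta)$, and the worlds that violate it are those satisfying $\beta$. A formula is inconsistent iff its value is $\infty$. A rational relation therefore determines the ordering of its levels. We call the relation *well-ordered* if its levels are, and its grading may then be taken to have ordinal levels.

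Two gradings $s$ and $g$, defining $S$ and $R$, may be *stacked*. Give $\alpha$ the value $s(\alpha)$ if this is not $\infty$, and otherwise the value $g(\alpha)$, placed above all levels of $s$. The result is a grading. Its relation agrees with $S$ on antecedents consistent for $S$, and with $R$ on the others. It thus lies between $S\cap R$ and $S$. Its inconsistent formulas are those inconsistent for both $S$ and $R$.

### 2.3 Rational closure and ranks

For rational relations $R$ and $S$, one writes $R\prec S$ [9, Definition 20] if both of the following hold.

- **(P1)** There is $\alpha \mathrel{|\!\sim} \beta$ in $S-R$ such that $S$ contains every assertion of $R$ whose antecedent $\gamma$ satisfies $[\gamma<\alpha]\in R$.
- **(P2)** For every $\gamma \mathrel{|\!\sim} \delta$ in $R-S$, there is $\rho \mathrel{|\!\sim} \eta$ in $S-R$ with $[\rho<\gamma]\in S$.

This is a strict partial order [9, Lemma 25]. The *rational closure* $\overline K$, if it exists, is the rational extension of $K$ that precedes all the others. Clearly $R\subsetneq S$ implies $R\prec S$, so every rational relation is its own closure.

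Ranks may be defined as follows [9, Section 2.6 and Corollary 6]. Put $K_0=K$. Let $N_\tau$ be the set of worlds that violate no assertion of $K_\tau$. Let $K_{\tau+1}$ consist of the assertions of $K_\tau$ whose antecedent holds in no world of $N_\tau$. At limit ordinals, take the intersection of the preceding bases.

The *rank* $\mathrm{rk}_K(\alpha)$ is the least $\tau$ such that $\alpha$ holds in some world of $N_\tau$, and is $\infty$ if there is no such $\tau$. Thus $K_\tau$ consists of the assertions of $K$ whose antecedent has rank at least $\tau$. The base $K$ is *admissible* if every formula of rank $\infty$ is inconsistent for $K^p$. Finite bases are admissible [9, Lemma 7].

The function $\mathrm{rk}_K$ is a grading. We denote the relation it defines by $\mathcal W(K)$. This relation contains $K$: if $\gamma \mathrel{|\!\sim} \delta$ is in $K$ and $\gamma$ has ordinal rank $\tau$, then no world of $N_\tau$ satisfies $\gamma\wedge\neg\delta$. The existence theorem of Lehmann and Magidor [9, Theorem 7] states that
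$$K\text{ admissible}\quad\Longrightarrow\quad \overline K\text{ exists and equals }\mathcal W(K).\tag{1}$$

### 2.4 Entailment operations

**Definition 2.** An *entailment operation* is a function $\mathcal C$ that assigns to every knowledge base $K$ a rational relation containing $K$. We consider the following properties.

- **Cut.** If $K\subseteq K'\subseteq\mathcal C(K)$, then $\mathcal C(K')\subseteq\mathcal C(K)$.
- **Cautious Monotonicity.** If $K\subseteq K'\subseteq\mathcal C(K)$, then $\mathcal C(K)\subseteq\mathcal C(K')$.
- **Extension.** If $\overline K$ exists, then $\overline K\subseteq\mathcal C(K)$.
- **Invariance.** $\mathcal C(f(K))=f(\mathcal C(K))$ for every Boolean automorphism $f$ of the language.

The operation is *cumulative* if it has the first two properties. It is *faithful at* $K$ if $\mathcal C(K)$ and $K^p$ have the same inconsistent formulas.

The definition of an entailment operation embodies Thesis 1 of [9], and Extension is Thesis 2. The next lemma is the transfinite form of a familiar property of ranks (see Pearl [10]).

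**Lemma 1.** *If a grading $h$ with ordinal levels defines an extension of $K$, then $\mathrm{rk}_K(\alpha)\le h(\alpha)$ for all $\alpha$.*

**Proof.** We use induction on the ordinal $\tau=h(\alpha)$. The formula $\alpha$ implies no finite disjunction of formulas of value greater than $\tau$. By compactness, some world $w$ satisfies $\alpha$ and none of those formulas.

Let $\gamma \mathrel{|\!\sim} \delta$ be in $K_\tau$. Then $\mathrm{rk}_K(\gamma)\ge\tau$, so $h(\gamma)\ge\tau$ by the induction hypothesis. Hence $h(\gamma\wedge\neg\delta)>\tau$, and $w$ does not violate the assertion. Therefore $w\in N_\tau$. ∎

**Lemma 2.** *The entailment operation $\mathcal W$ is cumulative and satisfies Extension and Invariance.*

**Proof.** Invariance is clear from the definition. If $K\subseteq K'\subseteq\mathcal W(K)$, then Lemma 1 gives both $\mathrm{rk}_K\le\mathrm{rk}_{K'}$ and $\mathrm{rk}_{K'}\le\mathrm{rk}_K$. This proves cumulativity.

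Suppose that $R=\overline K$ exists, with grading $g$, and is not contained in $\mathcal W(K)$. Then $R\prec\mathcal W(K)$. Choose an assertion of $R-\mathcal W(K)$ whose antecedent has least rank. This rank is an ordinal $\tau$. By (P2), there is $\rho \mathrel{|\!\sim} \eta$ in $\mathcal W(K)-R$ with $\sigma=\mathrm{rk}_K(\rho)<\tau$.

No world of $N_\sigma$ satisfies $\rho\wedge\neg\eta$. By compactness, $\rho\wedge\neg\eta$ implies a finite disjunction of formulas $\gamma_i\wedge\neg\delta_i$, with $\gamma_i \mathrel{|\!\sim} \delta_i$ in $K_\sigma$. Since $g(\rho)=g(\rho\wedge\neg\eta)<\infty$, some $i$ satisfies
$$g(\gamma_i)<g(\gamma_i\wedge\neg\delta_i)\le g(\rho).$$
As $\mathrm{rk}_K(\gamma_i)\ge\sigma$, the assertion $[\gamma_i<\rho]$ is in $R-\mathcal W(K)$, and its antecedent has rank $\sigma$. This contradicts the choice of $\tau$. ∎

## 3 A knowledge base with no minimal extension

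### 3.1 Introduction

We first show that Extension and Cut require formulas to be placed as low as the knowledge base permits. We then describe a base for which this requirement cannot be met for all formulas at once.

### 3.2 Lowering a set of worlds

Let $S$ be a rational relation with grading $s$, let $\lambda$ be a level of $s$, and let $M$ be a set of worlds. Define
$$s'(\varphi)=\begin{cases}\min(s(\varphi),\lambda)&\text{if some world of $M$ satisfies }\varphi,\\ s(\varphi)&\text{otherwise.}\end{cases}$$
This is a grading. We say that its relation $S'$ is obtained by *lowering $M$ to $\lambda$*.

**Lemma 3.** *With this notation:*

1. *$S$ and $S'$ agree on assertions whose antecedent has $s$-value below $\lambda$.*
2. *An assertion of $S$ that no world of $M$ violates is in $S'$.*
3. *$S'$ is the rational closure of $S\cap S'$.*

**Proof.** Values below $\lambda$ are unchanged and all other values remain at least $\lambda$. This gives item 1. For item 2, the value of $\gamma\wedge\neg\delta$ is unchanged and that of $\gamma$ does not increase.

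For item 3, observe first that
$$(\gamma \mathrel{|\!\sim} \delta)\in S'-S\quad\Longrightarrow\quad s'(\gamma)=\lambda<s'(\gamma\wedge\neg\delta).\tag{2}$$
Indeed, for such an assertion $s(\gamma)=s(\gamma\wedge\neg\delta)<\infty$, and so $s'(\gamma)<s'(\gamma\wedge\neg\delta)\le s(\gamma)$. The value of $\gamma$ has changed, and must have become $\lambda$.

Let $T\ne S'$ be a rational extension of $S\cap S'$, with grading $t$. We must show $S'\prec T$, and may assume $S'\not\subseteq T$. Fix $\theta$ with $s(\theta)=\lambda$. Then $s'(\theta)=\lambda$ too.

Let $\gamma \mathrel{|\!\sim} \delta$ be any assertion of $S'-T$. It is not in $S$, so (2) applies. Hence $[\theta<\gamma\wedge\neg\delta]$ is in both $S'$ and $S$, and therefore in $T$. Since $t(\gamma)=t(\gamma\wedge\neg\delta)<\infty$, we obtain $t(\theta)<t(\gamma)$. So $[\theta<\gamma]$ is in $T-S'$, and its antecedent has $t$-value below $t(\gamma)$. This proves (P2).

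The same assertion witnesses (P1). Its antecedent has $s'$-value $\lambda$, and by (2) no assertion of $S'-T$ has an antecedent of smaller $s'$-value. ∎

Let $K\subseteq S$. Call a world *free at $\lambda$*, for $K$ and $s$, if every assertion of $K$ that it violates has an antecedent of value below $\lambda$. By items 1 and 2, lowering a set of such worlds to $\lambda$ yields another extension of $K$.

**Lemma 4.** *Let $\mathcal C$ be an entailment operation satisfying Extension, and let $S=\mathcal C(K)$ have grading $s$. Suppose that $\lambda$ is a level, that $\lambda<s(\varphi)<\infty$, and that two distinct worlds satisfying $\varphi$ are free at $\lambda$. Then $\mathcal C$ does not satisfy Cut. If it satisfies Cautious Monotonicity, it is not faithful at $S$.*

**Proof.** Call the two worlds $w_1$ and $w_2$. Choose $\psi_1$ true in $w_1$ and false in $w_2$, and put $\psi_2=\neg\psi_1$. Let $S_i$ be obtained by lowering $\{w_i\}$ to $\lambda$. This gives $\varphi$ the value $\lambda$ and leaves the value of $\varphi\wedge\neg\psi_i$ unchanged. So $S_i$ contains $\varphi \mathrel{|\!\sim} \psi_i$. By Lemma 3 and Extension, so does $\mathcal C(S\cap S_i)$. Moreover,
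$$K\subseteq S\cap S_i\subseteq S=\mathcal C(K).$$

Cut would put both assertions $\varphi \mathrel{|\!\sim} \psi_i$ in $S$, contradicting $s(\varphi)<\infty$.

Cautious Monotonicity gives $S\subseteq\mathcal C(S\cap S_i)$. A second application gives $\mathcal C(S\cap S_i)\subseteq\mathcal C(S)$. Hence $\varphi$ is inconsistent for $\mathcal C(S)$, although it is consistent for $S^p=S$. ∎

### 3.3 A graph

Let $G$ be the directed graph with vertices $a_{n,k}$ and $b_{n,k}$, for natural numbers $n,k\ge0$, and with the edges
$$a_{n,k+1}\to b_{n,k},\qquad b_{n,k}\to a_{n+1,k},\qquad a_{n,0}\to a_{n+1,k}.$$
If $x\to y$, we call $y$ a *child* of $x$. The vertices $a_{n,0}$ have infinitely many children, and all other vertices have exactly one.

Put $d(a_{n,k})=2n$ and $d(b_{n,k})=2n+1$. The function $d$ increases strictly along edges, and no vertex has more than two parents. So $G$ is acyclic and each vertex has finitely many ancestors. The vertices may therefore be listed in a sequence of type $\omega$ in which every vertex precedes its children.

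For $m>n$ there is a path of length $2(m-n)-1$ from $a_{n,0}$ to $a_{m,0}$. Two such paths placed end to end are one edge shorter than the direct path between the same endpoints. The next lemma exploits this difference.

**Lemma 5.** *Attach a formula $\theta_x$ to each vertex $x$. Let $S$ be a rational relation, with grading $s$, that contains $[\theta_y<\theta_x]$ for every edge $x\to y$. If at least one of these formulas is consistent for $S$, there are a vertex $x$ and a level $\lambda$ such that*
$$s(\theta_y)<\lambda<s(\theta_x)<\infty\qquad\text{for all children $y$ of $x$.}\tag{3}$$

**Proof.** Write $h(x)=s(\theta_x)$. The set of vertices with $h(x)<\infty$ is nonempty and closed under children, and on this set $h$ decreases strictly along edges. Every vertex leads to some $a_{n,0}$. The set therefore contains all $a_{n,k}$ and $b_{n,k}$ with $n$ sufficiently large, and we consider only such $n$.

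Suppose the conclusion fails. Then, for each $x$ in this set, $h(x)$ is the least level above the values of all children of $x$. Write $u+j$ for the level reached from $u$ by taking an immediate successor $j$ times, and put $u_n=h(a_{n,0})$.

A path of $2k$ edges leads from $a_{n,k}$ to $a_{n+k,0}$, and each vertex on it, except the last, has a single child. So $u_{n+k}+2k$ exists and equals $h(a_{n,k})$. Consequently $u_n$ is the least level above all members of
$$U_n=\{\,u_m+2(m-n-1)\;:\;m>n\,\}.$$

We claim that $U_n$ has a greatest member. The member with $m=n+1$ is $u_{n+1}$. Every other member has the form $v+2$ with $v\in U_{n+1}$. Since $v<u_{n+1}$, the level $v+2$ is either at most $u_{n+1}$ or the immediate successor of $u_{n+1}$. The claim follows.

Hence $u_n=u_m+(2(m-n)-1)$ for some $m>n$. For the same reason, $u_m=u_l+(2(l-m)-1)$ for some $l>m$. Together these give
$$u_n=u_l+2(l-n-1)\in U_n,$$
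which is a contradiction. ∎

### 3.4 The knowledge base $Z$

Let the variables be $q$ and one variable $p_x$ for each vertex $x$ of $G$. Put
$$Z=\{\,[p_y<p_x]\;:\;x\to y\,\}.$$
This base consists of the instances of three schemata, one for each kind of edge.

Every $p_x$ is consistent for $Z^p$. To see this, let $w_x$ be the world in which only $p_x$ is true. Give a formula the value $-\infty$ if it holds when all variables are false. Any other formula holds in only finitely many $w_x$. Give it the least of the corresponding numbers $-d(x)$, or $\infty$ if there are none. This grading gives $p_x$ the value $-d(x)$, and so defines an extension of $Z$.

**Theorem 1.**

1. *No rational extension of $Z$ is $\prec$-minimal among the rational extensions of $Z$.*
2. *An entailment operation that satisfies Extension and is faithful at every knowledge base satisfies neither Cut nor Cautious Monotonicity.*

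**Proof.** Let $S$ be a rational extension of $Z$. If all the $p_x$ are inconsistent for $S$, stack the grading just described above that of $S$. This yields a rational extension of $Z$ properly contained in $S$, which therefore precedes $S$.

Otherwise, take $x$ and $\lambda$ from Lemma 5. The only assertions of $Z$ that $w_x$ violates are the $[p_y<p_x]$ with $y$ a child of $x$. By (3), $w_x$ is free at $\lambda$. Lowering it gives an extension $S'$ of $Z$. If $\theta$ has level $\lambda$, then $[\theta<p_x]$ is in $S-S'$, so $S'\ne S$. Lemma 3 now gives $S'\prec S$. This proves item 1.

For item 2, take $S=\mathcal C(Z)$. By faithfulness, the second case above applies. The world that differs from $w_x$ only at $q$ is also free at $\lambda$. Apply Lemma 4 with $\varphi=p_x$. ∎

## 4 Cumulativity forces well-ordering

### 4.1 Introduction

Theorem 1 leaves open the possibility of giving up faithfulness on $Z$ and a few similar bases, while keeping it elsewhere. We now exclude this. Given any rational relation $R$ that is not well-ordered, we weaken it to a base $Y$ shaped like $Z$. The operation must make certain formulas inconsistent on $Y$, and cumulativity transfers this inconsistency to $R$.

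### 4.2 Weakening a relation that is not well-ordered

Let $R$ be a rational relation whose grading $g$ has levels $\lambda_0>\lambda_1>\cdots$. Put
$$I=\{\,\varphi\;:\;g(\varphi)\ge\lambda_n\text{ for some }n\,\}.$$
This is an ideal: it contains $\mathbf{false}$ and is closed under disjunction and logical strengthening. No member of $I$ has least value.

Say that $I$ is *final* for a grading $s$ if $s(\gamma)<s(\varphi)$ whenever $\gamma\notin I$ and $\varphi\in I$. It is final for $g$.

Since $I$ is countable, we may choose $\alpha_0\models\alpha_1\models\cdots$ in $I$, with $\infty>g(\alpha_0)>g(\alpha_1)>\cdots$, so that every member of $I$ implies some $\alpha_k$. Consider the sequence
$$\alpha_0,\quad\alpha_1\wedge\neg\alpha_0,\quad\alpha_2\wedge\neg\alpha_1,\quad\ldots$$
Its values are again $g(\alpha_0)>g(\alpha_1)>\cdots$. Match it with a listing of the vertices of $G$ in which every vertex precedes its children, and call $\theta_x$ the formula matched with $x$. Then:

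- the $\theta_x$ are satisfiable, pairwise incompatible members of $I$, all consistent for $R$;
- every member of $I$ implies a finite disjunction of them;
- $g(\theta_y)<g(\theta_x)$ whenever $x\to y$.

For a relation $S$, let $S^\circ$ be the set of its assertions whose antecedent is not in $I$. Define
$$Y=R^\circ\cup\{\,[\theta_y<\theta_x]\;:\;x\to y\,\}.$$
Then $Y\subseteq R$. Note that $[\gamma<\varphi]$ is in $R^\circ$ whenever $\gamma\notin I$ and $\varphi\in I$.

### 4.3 Consequences of Invariance

The two lemmas of this section are needed only for operations satisfying Invariance. Let $\theta$ be satisfiable. A *$\theta$-automorphism* is a Boolean automorphism that fixes every formula implying $\neg\theta$. Such an $f$ fixes $\theta$, and satisfies $f(\varphi)\wedge\neg\theta=\varphi\wedge\neg\theta$ for all $\varphi$. We call $\theta$ *flat* for a rational relation if all satisfiable formulas that imply $\theta$ have the same value as $\theta$.

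**Lemma 6.** *If the entailment operation $\mathcal C$ satisfies Invariance and $K$ is fixed by every $\theta$-automorphism, then $\theta$ is flat for $\mathcal C(K)$.*

**Proof.** Suppose that $\varphi\models\theta$, and that $\varphi$ and $\psi=\theta\wedge\neg\varphi$ are both satisfiable. The Boolean algebras of formulas below $\varphi$ and below $\psi$ are countable and atomless, hence isomorphic. So some $\theta$-automorphism exchanges $\varphi$ and $\psi$.

This automorphism fixes $\mathcal C(K)$, which therefore contains both or neither of $[\varphi<\psi]$ and $[\psi<\varphi]$. In either case $\varphi$ and $\psi$ have the same value, and this is the value of their disjunction $\theta$. ∎

**Lemma 7.** *If $I$ is final for the grading $s$ of a rational relation $S$, and $\theta\in I$, then $S^\circ$ is fixed by every $\theta$-automorphism.*

**Proof.** Let $f$ be such an automorphism. We have $\varphi\in I$ iff $\varphi\wedge\neg\theta\in I$, so $f$ preserves $I$ and its complement. For $\varphi\notin I$, finality gives
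$$s(\varphi)=s(\varphi\wedge\neg\theta)=s(f(\varphi)).$$
For $\gamma\notin I$, the assertion $\gamma \mathrel{|\!\sim} \delta$ fails in $S$ iff $\gamma\wedge\neg\delta$ is outside $I$ and has the same value as $\gamma$. Both $f$ and its inverse preserve this condition. ∎

### 4.4 The main theorem

**Lemma 8.** *Let $\mathcal C$ be a cumulative entailment operation satisfying Extension or Invariance. Then every member of $I$ is inconsistent for $\mathcal C(Y)$.*

**Proof.** Let $S=\mathcal C(Y)$ have grading $s$. It suffices to show that all the $\theta_v$ are inconsistent for $S$. Suppose not, and take $x$ and $\lambda$ satisfying (3).

Let $y$ be a child of $x$ and let $\gamma\notin I$. Since $[\gamma<\theta_y]$ is in $Y$,
$$s(\gamma)<s(\theta_y)<\lambda.\tag{4}$$
In particular $s(\gamma)<\infty$. As $Y$ contains $[\gamma<\varphi]$ for every $\varphi\in I$, it follows that $I$ is final for $s$.

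Every world satisfying $\theta_x$ is free at $\lambda$ for $Y$ and $s$. Indeed, the assertions of $R^\circ$ have antecedents of value below $\lambda$ by (4). The only other assertions of $Y$ that such a world violates are the $[\theta_y<\theta_x]$ with $y$ a child of $x$, and (3) applies to them.

*Case 1: Extension.* There are infinitely many variables, so at least two worlds satisfy $\theta_x$. Lemma 4 contradicts Cut.

*Case 2: Invariance.* For each vertex $v$, a $\theta_v$-automorphism fixes all the $\theta_u$, and it fixes $R^\circ$ by Lemma 7. So it fixes $Y$. By Lemma 6, every $\theta_v$ is flat for $S$.

The value of a member of $I$ is therefore the least value of the finitely many $\theta_v$ compatible with it. By (4), $\lambda$ is the value of a member of $I$. Hence $\lambda=s(\theta_z)$ for some vertex $z\ne x$.

Lower all worlds satisfying $\theta_x$ to $\lambda$, obtaining $S'$ with grading $s'$. These worlds are free at $\lambda$, so
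$$Y\subseteq S\cap S'\subseteq\mathcal C(Y).\tag{5}$$

Call *blocks* the formula $\theta_x\vee\theta_z$ and the formulas $\theta_v$ with $v\ne x,z$. Every block is flat for $S'$, and $s$ and $s'$ agree on blocks. By (4) and Lemma 3, $S^\circ=(S')^\circ$. So the knowledge base
$$X=S^\circ\cup\{\,[\xi<\zeta]\in S\;:\;\xi,\zeta\text{ are blocks, possibly equal}\,\}$$
is contained in $S\cap S'$. Let $T=\mathcal C(X)$ have grading $t$. By Lemma 7, $X$ is fixed by all $\xi$-automorphisms, for each block $\xi$. By Lemma 6, every block is flat for $T$.

We claim that $S'\subseteq T$. Let $\gamma \mathrel{|\!\sim} \delta$ be in $S'$. If $\gamma\notin I$, the assertion is in $X$. If $\gamma\wedge\neg\delta$ is unsatisfiable, it is in every rational relation. In the remaining case, choose

- a block $\xi$ compatible with $\gamma$ such that $s'(\xi)=s'(\gamma)$;
- a block $\zeta$ compatible with $\gamma\wedge\neg\delta$ such that $t(\zeta)=t(\gamma\wedge\neg\delta)$.

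These exist because finitely many blocks cover $\gamma$, and blocks are flat for both relations. Flatness for $S'$ gives
$$s'(\xi)=s'(\gamma)\lhd s'(\gamma\wedge\neg\delta)\le s'(\zeta),$$
so $[\xi<\zeta]$ is in $X$. Flatness for $T$ now gives
$$t(\gamma)\le t(\xi)\lhd t(\zeta)=t(\gamma\wedge\neg\delta).$$
This proves the claim.

We thus have $X\subseteq S\cap S'\subseteq\mathcal C(X)$. Together with (5), cumulativity yields
$$T=\mathcal C(S\cap S')=S.$$
But $\theta_x\vee\theta_z$ is flat for $T$, whereas $s(\theta_z)<s(\theta_x)$. This is a contradiction. ∎

**Theorem 2.** *If $\mathcal C$ is a cumulative entailment operation satisfying Extension or Invariance, then $\mathcal C(K)$ is well-ordered for every knowledge base $K$.*

**Proof.** Put $R=\mathcal C(K)$. Cumulativity gives $\mathcal C(R)=R$. Suppose $R$ is not well-ordered, and construct $I$ and $Y$ as in Section 4.2.

By Lemma 8, $\mathcal C(Y)$ contains every assertion whose antecedent is in $I$. It also contains $R^\circ$. Hence $Y\subseteq R\subseteq\mathcal C(Y)$, and cumulativity gives $\mathcal C(Y)=\mathcal C(R)=R$. This is impossible, because the $\theta_x$ are consistent for $R$ and inconsistent for $\mathcal C(Y)$. ∎

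**Corollary 1.** *Consider the cumulative entailment operations that satisfy Extension or Invariance.*

1. *For each such $\mathcal C$, every formula of rank $\infty$ for $K$ is inconsistent for $\mathcal C(K)$.*
2. *Some such operation is faithful at $K$ iff $K$ is admissible.*
3. *Some such operation leaves a rational relation $R$ unchanged iff $R$ is well-ordered.*

*In items 2 and 3, the single operation $\mathcal W$ serves for all these $K$ and $R$.*

**Proof.** Item 1 follows from Theorem 2 and Lemma 1. It gives the *only if* part of item 2. Conversely, if $K$ is admissible, a formula inconsistent for $\mathcal W(K)$ has rank $\infty$ and so is inconsistent for $K^p$.

The *only if* part of item 3 is Theorem 2. A well-ordered $R$ is admissible by Lemma 1, and then $\mathcal W(R)=\overline R=R$ by (1). ∎

For example, Lemma 1 of [9] describes a linearly ordered model that satisfies $p_i \mathrel{|\!\sim} p_{i+1}$ and $p_{i+1} \mathrel{|\!\sim} \neg p_i$ for all $i$, and in which $p_0$ is consistent. The relation it defines is its own rational closure. Nevertheless, every operation covered by Theorem 2 derives $p_0 \mathrel{|\!\sim} \mathbf{false}$ from this relation, since otherwise the levels of the $p_i$ would descend forever.

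### 4.5 The least cumulative operation satisfying both theses

**Theorem 3.** *Let $\mathcal C$ be a cumulative entailment operation satisfying Extension, and let $K$ be any knowledge base.*

1. *$\mathcal W(K)\subseteq\mathcal C(K)$. Thus $\mathcal W$ is the least such operation.*
2. *Suppose that $\alpha \mathrel{|\!\sim} \beta$ is in $\mathcal C(K)-\mathcal W(K)$, and let $\tau=\mathrm{rk}_K(\alpha)$. Then either $\alpha\wedge\neg\beta$ is inconsistent for $\mathcal C(K)$, or exactly one world of $N_\tau$ satisfies it.*

**Proof.** Let $K'$ be $K$ together with all assertions $\varphi \mathrel{|\!\sim} \mathbf{false}$ such that $\mathrm{rk}_K(\varphi)=\infty$. Then $K\subseteq K'\subseteq\mathcal W(K)$, so $\mathcal W(K')=\mathcal W(K)$ by Lemma 2. The same formulas therefore have rank $\infty$ for both bases, and $K'$ is admissible. Corollary 1 gives $K'\subseteq\mathcal C(K)$. By (1), Extension and cumulativity,
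$$\mathcal W(K)=\overline{K'}\subseteq\mathcal C(K')=\mathcal C(K).$$

For item 2, put $\varphi=\alpha\wedge\neg\beta$. Since the assertion is not in $\mathcal W(K)$, we have $\mathrm{rk}_K(\varphi)=\tau<\infty$, so some world of $N_\tau$ satisfies $\varphi$. Let $s$ be the grading of $\mathcal C(K)$, and suppose $s(\varphi)<\infty$. Then $\lambda=s(\alpha)$ is a level below $s(\varphi)$.

If a world of $N_\tau$ violates an assertion of $K$ with antecedent $\gamma$, then $\mathrm{rk}_K(\gamma)<\tau$. By item 1, $[\gamma<\alpha]$ is in $\mathcal C(K)$, so $s(\gamma)<\lambda$. All worlds of $N_\tau$ are therefore free at $\lambda$. By Lemma 4, at most one of them satisfies $\varphi$. ∎

**Corollary 2.** *If a cumulative entailment operation satisfies Extension and is faithful at a finite knowledge base $K$, then its value at $K$ is $\overline K$.*

**Proof.** Neither alternative of item 2 can occur. The first contradicts faithfulness, since a formula of ordinal rank is consistent for $K^p$. The second is excluded by changing the truth value of a variable that occurs in none of $K$, $\alpha$ and $\beta$. ∎

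Section 5.9 of [9] asks for constructions that satisfy Thesis 2 and provide more inheritance than rational closure. By Corollary 2, an entailment operation that does so on even one finite base must give up cumulativity or faithfulness.

## 5 Discussion

### 5.1 Weakening the hypotheses

Rational closure itself, on the bases for which it exists, is cumulative and invariant and leaves every rational relation unchanged. So totality is essential to Theorem 2. Each of the following operations is total and has values that are rational but not well-ordered.

**Example 1 (preferential values).** Assign to $K$ its rational closure if it has one, and $K^p$ otherwise. This operation satisfies Extension and Invariance. It is cumulative, because a base between $K$ and $\overline K$ has closure $\overline K$, while a base between $K$ and $K^p$ has the same preferential closure and the same rational extensions as $K$. So the requirement that all values be rational cannot be dropped.

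**Example 2 (Cut alone).** Assign to $K$ its rational closure if it has one, and the set of all assertions otherwise. This entailment operation satisfies Extension, Invariance and Cut.

**Example 3 (restricted Extension).** There is a cumulative entailment operation, faithful at every base, that agrees with rational closure on all admissible bases and on all rational relations.

Let $E(K)$ be the set of rational relations $S$ such that $K\subseteq S\subseteq\mathcal W(K)$ and $S$ has the same inconsistent formulas as $K^p$. By [9, Lemma 18], some rational extension of $K$ has exactly these inconsistent formulas. Stacking its grading above $\mathrm{rk}_K$ shows that $E(K)$ is nonempty.

Enumerate all assertions and view relations as binary sequences. The set $E(K)$ is defined by conditions that each involve finitely many assertions, so it is closed. It therefore has a lexicographically least member $\mathcal D(K)$.

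If $K\subseteq K'\subseteq\mathcal D(K)$, then $\mathcal W(K')=\mathcal W(K)$, and the two preferential closures have the same inconsistent formulas. Hence $\mathcal D(K)\in E(K')\subseteq E(K)$, and $\mathcal D$ is cumulative. If $K$ is rational, it belongs to $E(K)$ and is contained in every member, so $\mathcal D(K)=K$. If $K$ is admissible, then $E(K)=\{\overline K\}$, since a rational extension of $K$ properly contained in $\overline K$ would precede it.

The proof of Theorem 2 uses Extension only for intersections of two rational relations, one obtained from the other by lowering a single world. Example 3 shows that Extension for admissible bases and for single rational relations is not enough.

**Example 4 (renamings only).** Invariance cannot be weakened to invariance under permutations of the variables.

Let $F$ be the set of worlds that satisfy $p_n\to p_{n+1}$ for all $n\ge0$. Let $R_0$ be defined by the grading that is $0$ on formulas satisfied in some world of $F$, and $\infty$ on the others. The implication $p_n\to p_m$ holds throughout $F$ iff $n\le m$, so only the identity renaming fixes $R_0$.

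Assign to $K$ the relation $f(\mathcal D(f^{-1}(K)))$ if $\mathcal W(K)=f(R_0)$ for a renaming $f$, which is then unique. Otherwise assign $\mathcal W(K)$. This operation commutes with renamings. Its value at $K$ lies within $\mathcal W(K)$, so adding conclusions to $K$ does not change which clause of the definition applies. It is therefore cumulative.

Now let $\theta_k$ say that $k$ is the first $n$ for which $p_n\to p_{n+1}$ fails. Give a formula the value $-\infty$ if it is satisfied in some world of $F$. Any other formula is compatible with only finitely many $\theta_k$, by compactness. Give it the least corresponding $-k$, or $\infty$ if there is none. The resulting relation $R$ is not well-ordered. For $R$ we have $N_0=F$, and all $\theta_k$ have rank $\infty$ because $R$ contains every $[\theta_{k+1}<\theta_k]$. So $\mathcal W(R)=R_0$, and the value of the operation at $R$ is $\mathcal D(R)=R$.

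### 5.2 Comparison with earlier work

The closest earlier result is Example 1 of Lehmann and Magidor [9], from which we borrow the idea of arguing by symmetry. Its proof shows that one particular base has no rational extension that preserves both its consistent formulas and its symmetries, and hence that it has no least extension. Theorem 1 gives a base without even a minimal extension, and uses no symmetry. Corollary 1 applies to every inadmissible base. This includes the inadmissible rational relations, each of which has a symmetric, consistency-preserving extension, namely itself.

The later work known to us on postulates for such operations deals with finite languages or finite bases, where all bases are admissible. Lehmann's lexicographic closure [8] strengthens rational closure, and Casini, Meyer and Varzinczak [3] take containment of rational closure as a postulate. Invariance is a form of representation independence, in the tradition of Halpern and Koller [5].

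Booth and Varzinczak [2] study representation independence together with the two halves of cumulativity, and obtain an impossibility result for closures under Disjunctive Rationality. Booth, Casini, Meyer and Varzinczak [1] obtain one for a language enriched by a typicality operator. Weydert [11] found a conflict between inheritance and independence of syntax, and Heyninck, Booth, Meyer and Spiegel [6] examine the role of syntax further.

Theorem 2 assumes no inheritance and no richer language of assertions. Apart from totality, each of its hypotheses is a property that rational closure already has.

The base $Z$ is reminiscent of Yablo's paradox [12], in which an infinite acyclic system of dependencies has no solution. Here the dependencies are monotone and can all be respected. What fails is the demand that every formula lie as low as they allow.

## 6 Conclusion

For a countably infinite propositional language, the two theses of Lehmann and Magidor and cumulativity have a least total solution. It compares ordinal ranks and treats formulas without an ordinal rank as impossible. It preserves consistency exactly on the admissible bases, and no other solution preserves consistency on any further base. The same limit holds if the second thesis is replaced by invariance under Boolean automorphisms.

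We have not determined whether this limit persists when Rational Monotonicity is weakened to Disjunctive Rationality, or when cumulativity is required only for the addition of finitely many assertions.
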